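# Exact Worst-Case Performance of Distributed Multi-Agent Reinforcement Learning with Approximate Local Value Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed reinforcement learning (RL) with graph-induced local value functions, distant rewards are dropped and consensus is stopped after finitely many rounds. Existing analyses bound the resulting error from above. We determine it exactly. For any state, observation and reward graphs, discount factor, reward weights and training time, the worst-case stationarity error and the worst-case loss of global value under the mean learning dynamics are the values of explicit semidefinite programs. We construct the extremal Markov decision processes and transfer the bounds to the zeroth-order algorithm. The programs give sharp constants for consensus and truncation on regular networks. For agents coupled through rewards, they show that the loss caused by truncation is an electrical capacity, up to degree factors. Finally, we characterize the weights that avoid a total loss of value in the long run, and find the best weights for every communication pattern.

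## I. Introduction

Cooperative multi-agent reinforcement learning (MARL) scales better when each agent can ignore most of the rewards in the network. Jing, Bai, George, Chakrabortty and Sharma [1] derive from three coupling graphs a local value function (LVF) for each agent, whose partial gradient equals that of the global objective. Their algorithms approximate the LVF in two ways: they run $T_c$ rounds of local consensus, and they drop rewards more than $\kappa$ hops away. We ask two questions: (i) how far can the convergence guarantees of these algorithms be improved; and (ii) how much global value can the approximations destroy?

The first question concerns stationarity. Theorems 1 and 2 of [1] bound the average squared gradient, with errors that decay exponentially in $T_c$ and $\kappa$. Related upper bounds appear in [2], [3] and, more recently, in [4]–[6]. We know of no matching lower bound that holds for each given graph.

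The second question is not answered by a stationarity bound. Exact decentralized gradients can stop at suboptimal points [6], but they never lower the objective. A biased update can reach the worst policy even with one agent [7]. Perturbed potential games are studied in [8], [9], and [10] characterizes the cost-sharing rules that guarantee pure equilibria. These works do not give the loss for a specified graph, set of weights and training time.

We treat both approximations as choices of weights on the rewards. Computing a worst case by semidefinite programming is the idea of performance estimation [11], [12], which has been applied to decentralized convex optimization [13]. Those programs grow with the number of iterations. Ours cover nonconvex objectives, have a size independent of the training time, and can be solved by hand in the cases of interest. Our contributions are as follows.

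(i). We obtain the exact worst case of both criteria for all graphs, weights and training times (Theorem 1). The lower bounds also hold for the algorithm of [1] with its prescribed step size (Theorem 2).

(ii). We solve the programs for finite consensus and regular truncations (Theorems 3 and 4). On a symmetric circulant network, the number of consensus rounds in [1] can be cut asymptotically by a factor of three, and no further. The exponent of the error floor in [1, Theorem 2] cannot be improved.

(iii). For coupling through rewards, we identify the loss with a capacity (Theorem 5). One omitted reward can cost order $\sqrt T$ in training time $T$ on a line, $T/\log T$ on a planar grid, and $T$ in three dimensions.

(iv). We show that on a connected network all value can eventually be lost unless the weights have a product form, and we find the optimal repair (Theorem 6).

These results concern gradient ascent on weighted rewards. They are not lower bounds for arbitrary algorithms. The extremal instances depend on the training time, and use the continuous spaces and general policy parameterizations allowed in [1].

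Section II formulates the problem, and Section III gives the exact characterization. Sections IV and V treat consensus and truncation. Section VI studies weight design, and Section VII concludes. All proofs are in Section VIII.

**Notation:** $\mathbf 1$ is the all-ones vector, $\|\cdot\|$ is the Euclidean norm, and $\|\cdot\|_F$ is the Frobenius norm. We write $\mathrm{sym}(A)=(A+A^\top)/2$, and $A\succeq0$ when $A$ is positive semidefinite. The Gaussian smoothing of $f$ is $f^\delta(\theta)=\mathbb E f(\theta+\delta u)$, where $u\sim\mathcal N(0,I)$.

## II. Multi-Agent Reinforcement Learning with Weighted Local Value Functions

### A. Coupling Graphs and Delays

We use the model of [1]. The agents $\mathcal V=\{1,\dots,N\}$, $N\ge2$, are coupled by directed state, observation and reward graphs $\mathcal G_S,\mathcal G_O,\mathcal G_R$, with union $\mathcal G_{SOR}$. Let $\mathcal I_i^X$ consist of $i$ and its in-neighbors in $\mathcal G_X$. At each time $t$:

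- Agent $i$ draws an action from a policy that has parameter $\theta_i\in\mathbb R^{d_i}$ and sees the states in $\mathcal I_i^O$.
- Its reward $r_i(t)$ is a function of the states and actions in $\mathcal I_i^R$.
- Its next state is drawn given the states and actions in $\mathcal I_i^S$.

The draws are conditionally independent, and the initial distribution does not depend on $\theta\in\mathbb R^d$, $d=\sum_i d_i$. For a discount factor $\gamma\in(0,1)$, the normalized objective is
$$J(\theta)=(1-\gamma)\sum_{j\in\mathcal V}\sum_{t\ge0}\gamma^t\,\mathbb E r_j(t).$$
An *instance* consists of such a process, a policy parameterization and an initial parameter.

**Assumption 1.** Rewards lie in $[0,1]$, and each $\mathbb E r_j(t)$ is $L$-Lipschitz in $\theta$, where $L>0$.

Thus $0\le J\le N$. Influence travels at finite speed, a fact also used in [2], [14]. Put $\mathcal B_i(0)=\{i\}$. Let $\mathcal B_i(t+1)$ contain the agents reached from $\mathcal B_i(t)$ by at most one state edge followed by at most one observation edge. The *delay* from $i$ to $j$ is
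$$\tau_{ij}=\min\{t:\ \mathcal I_j^R\cap\mathcal B_i(t)\neq\varnothing\}.$$
It is finite exactly when $r_j$ belongs to the LVF of agent $i$, and then $\tau_{ij}\le N-1$.

### B. Weights and Performance Measures

Given weights $w_{ij}(t)\ge0$ that are constant for large $t$, define the *weighted LVF*
$$U_i(\theta)=(1-\gamma)\sum_{j}\sum_{t\ge0}\gamma^t w_{ij}(t)\,\mathbb E r_j(t).$$
The exact LVF has weight one whenever $\tau_{ij}<\infty$, and truncation replaces some ones by zeros. In Algorithm 1 of [1], $w_{ij}(t)=n_l[(C^l)^{T_c}]_{ij}$ for $t$ below the evaluation horizon $T_e$, and later weights vanish. Here $C^l$ is the consensus matrix for the cluster of $i$, and $n_l$ is the number of agents taking part. The diffusion value function of [14] is also a weighted LVF.

The zeroth-order algorithm is
$$\theta_i^{k+1}=\theta_i^k+\frac{\eta}{\delta}\,\hat U_i^k u_i^k,\qquad k=0,\dots,K-1,\tag{1}$$
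where $u^k\sim\mathcal N(0,I)$ and $\hat U_i^k$ is the weighted return observed at $\theta^k+\delta u^k$. Its mean increment is $\eta\nabla_{\theta_i}U_i^\delta(\theta^k)$ [15]. We therefore study the flow
$$\dot\theta_i(\sigma)=F_i(\theta(\sigma)),\qquad F_i=\nabla_{\theta_i}U_i,\qquad 0\le\sigma\le T,\tag{2}$$
in which $T>0$ plays the role of $\eta K$.

Fix an integer $H$, no smaller than any finite delay, from which the weights are constant. We merge all times $t\ge H$ into one stage. For $q=(j,t)\in\mathcal V\times\{0,\dots,H\}$, set
$$p_q=p_t=(1-\gamma)\gamma^t,\qquad R_q=\mathbb E r_j(t)\qquad(t<H),$$
$$p_q=p_H=\gamma^H,\qquad R_q=(1-\gamma)\sum_{t'\ge H}\gamma^{t'-H}\mathbb E r_j(t')\qquad(t=H).$$
With $w_{iq}=w_{ij}(t)$, we have $J=\sum_qp_qR_q$ and $U_i=\sum_qw_{iq}p_qR_q$. Let $\mathcal Q_i=\{(j,t):\tau_{ij}\le t\}$ index the stage rewards that agent $i$ can influence, and let $w_i=(w_{iq})_{q\in\mathcal Q_i}$.

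Call a family $(R_q)$ a *profile* if each $R_q:\mathbb R^d\to[0,1]$ is $L$-Lipschitz and depends on $\theta_i$ only when $q\in\mathcal Q_i$.

**Lemma 1.** Every instance satisfying Assumption 1 yields a profile. Conversely, every profile comes from a deterministic instance that satisfies Assumption 1 from every initial state.

In particular, the instances we construct satisfy the Lipschitz and boundedness assumptions of [1].

For $\alpha,\beta\ge0$, define
$$P_T(\alpha,\beta)=\sup\Big\{\alpha\int_0^T\|\nabla J(\theta(\sigma))\|^2d\sigma+\beta\big[J(\theta(0))-J(\theta(T))\big]\Big\}.\tag{3}$$
The supremum is over all dimensions $d_i$ and all instances that satisfy Assumption 1 and have a smooth profile. The worst-case *stationarity error* and *loss* are
$$\Gamma_T=P_T(1,0)/T,\qquad \Lambda_T=P_T(0,1).$$

## III. Exact Worst-Case Performance

**Theorem 1.** For any graphs, discount factor, weights and training time, $P_T(\alpha,\beta)$ is the common optimal value of the following two programs.

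The primal program has one matrix $X_i\succeq0$, indexed by $\mathcal Q_i$, for each agent:
$$\begin{aligned}\max\quad&\alpha\sum_i\mathbf 1^\top X_i\mathbf 1-\beta\sum_qv_q\\ \text{s.t.}\quad&v_q=\sum_{i:\,q\in\mathcal Q_i}(X_iw_i)_q\in[-p_q,p_q],\qquad \sum_{i:\,q\in\mathcal Q_i}(X_i)_{qq}\le L^2Tp_q^2\quad\text{for all }q.\end{aligned}\tag{4}$$
The dual program has variables $b_q\in\mathbb R$ and $\mu_q\ge0$:
$$\begin{aligned}\min\quad&\sum_qp_q|b_q-\beta|+L^2T\sum_qp_q^2\mu_q\\ \text{s.t.}\quad&\mathrm{diag}(\mu)+\mathrm{sym}(bw_i^\top)\succeq\alpha\mathbf 1\mathbf 1^\top\quad\text{for all }i,\end{aligned}\tag{5}$$
where $b$ and $\mu$ are restricted to $\mathcal Q_i$ in the $i$-th constraint. The supremum in (3) is approached by deterministic instances with $d_i=2$.

**Remark 1.** (Meaning of the Dual) The function $\sum_qb_qp_qR_q$ is a reweighted objective that acts as a storage function in the sense of [16]. Theorem 1 says that these functions suffice: no other argument can give a better worst-case bound. For exact LVFs, $b=\mathbf 1$ and $\mu=0$ give $\Gamma_T\le N/T$ and $\Lambda_T=0$.

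We next transfer the result to (1). Let $T=\eta K$ and $W=\max_i\sum_qw_{iq}p_q$. Fix $\alpha,\beta$, write $P_T=P_T(\alpha,\beta)$, and put
$$\hat P=\alpha\eta\sum_{k<K}\|\nabla J^\delta(\theta^k)\|^2+\beta\big[J^\delta(\theta^0)-J^\delta(\theta^K)\big].$$

**Theorem 2.** The following statements hold.

(i). On every instance satisfying Assumption 1,
$$\mathbb E\hat P\le P_T+(P_T+\beta N)\frac{LW^2d\,\eta^2K}{2\delta^3}.$$

(ii). Fix the graphs, $\gamma$ and $L$. Consider any sequence of weights and parameters with $W$ bounded, $\delta\to0$, $\eta^2K/\delta^2\to0$, and $T$ bounded by a power of $1/\delta$. Then there are instances with $d_i=2$ on which
$$\hat P\ge(1-o(1))P_T-o(1)$$
with probability $1-o(1)$.

The schedule of [1] for accuracy $\epsilon$ has $\delta\propto\epsilon$ and $\eta^2K\propto\epsilon^3$. It satisfies the conditions of (ii) whenever $K$ is polynomial in $1/\epsilon$.

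## IV. Local Value Functions Based on Finite Consensus

Consider one cluster with $T_e=\infty$. All delays are finite, and $w_{ij}(t)=N[C^{T_c}]_{ij}$.

**Theorem 3.** Let $C$ be doubly stochastic and circulant. Put $h=\|C^{T_c}\|_F\ge1$, $\tau^*=\max_{i,j}\tau_{ij}$, and
$$\Gamma^*=L^2N^2(1-h^{-2}),\qquad \Lambda^*=\min\Big\{N,\ \tfrac12L^2N^2T(h-1)\Big\}.$$
Then
$$\gamma^{2\tau^*}\Gamma^*\le\Gamma_T\le\Gamma^*+\frac{2N}{T},\qquad \gamma^{2\tau^*}\Lambda^*\le\Lambda_T\le\Lambda^*.$$
In particular, if $\mathcal G_R$ is complete, then $\Lambda_T=\Lambda^*$ and $\lim_{T\to\infty}\Gamma_T=\Gamma^*$.

**Remark 2.** (Number of Consensus Rounds) Suppose also that $C$ is symmetric, with second largest eigenvalue modulus $\rho\in(0,1)$. Then $\rho^{2T_c}/2\le1-h^{-2}\le N\rho^{2T_c}$. On a fixed network, an error floor of $\epsilon$ therefore takes $\frac12\log_\rho\epsilon+O(1)$ rounds. Theorem 1 of [1] asks for $\frac32\log_\rho\epsilon+O(1)$.

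## V. Truncated Local Value Functions

In this section all weights are zero or one. Agent $i$ *keeps* $q\in\mathcal Q_i$ if $w_{iq}=1$, and *omits* it otherwise.

### A. Regular Truncations

Call the weights *regular* if, for each stage $t$, there are numbers $n_t,m_t$ such that:

- Every agent keeps $n_t$ and omits $m_t$ rewards of stage $t$.
- Every reward of stage $t$ is kept by $n_t$ agents and omitted by $m_t$ agents.

Let $\tau$ be the first stage with $m_t>0$, and suppose $1\le\tau\le H$. Define
$$E=L\sum_tp_t\sqrt{m_t},\qquad E_0=L\sum_tp_t\sqrt{\frac{m_tn_t}{m_t+n_t}}.$$

**Theorem 4.** For regular weights, the following statements hold.

(i). $NE^2\le\Gamma_T\le NE^2+2N/T$.

(ii). If $E_0\le2L(1-\gamma^\tau)$, then
$$\Big|\frac{\Lambda_T}{N}-\min\Big\{1,\frac{E_0^2T}{4}\Big\}\Big|\le\gamma^\tau.$$

**Example 1.** Take the ring of [1, Example 4], where $\mathcal G_S=\mathcal G_O$ is an undirected cycle and $\mathcal G_R$ is empty. Use one agent per cluster, truncation index $\kappa$, $T_e=\infty$ and $N\ge2\kappa+2$. Influence moves two hops per step, so
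$$\tau=\lceil(\kappa+1)/2\rceil,\qquad n_t=2\kappa+1,\qquad 1\le m_t\le4(t-\tau+1)\quad(t\ge\tau).$$
Hence $E$ and $E_0$ are $\Theta(L\gamma^{\kappa/2})$, with constants depending only on $\gamma$. This has three consequences.

First, the error floor is $\Theta(NL^2\gamma^\kappa)$, so the exponential rate in [1, Theorem 2] is optimal. Second, for large $\kappa$, a constant fraction of the whole value can be lost in time $\Theta(L^{-2}\gamma^{-\kappa})$, whatever the size of the network. This is also the time at which the term $2N/T$ reaches the floor.

Third, the extremal instances for (i) have gradient error approaching $E$ for each agent. Taking $N=2\kappa+2$ and $\kappa$ large shows that the rate $\gamma^{\kappa+1}$ stated for this unsquared error in [1, Lemma 9] does not hold in general. One time step can cross both a state edge and an observation edge.

### B. Arbitrary Omissions on a Reward Graph

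Now let $\mathcal G_S$ and $\mathcal G_O$ be empty. Let $\mathcal G_R$ be undirected, with maximum degree $\Delta$ and Laplacian $\mathcal L$. The weights are constant in time, with $w_{ii}=1$. Let $\Omega$ be the set of agents whose reward is omitted by at least one neighbor, and define its capacity
$$\mathrm{Cap}_T(\Omega)=\min\{g^\top(I+L^2T\mathcal L)g:\ g_j=1\text{ for }j\in\Omega\}.$$

**Theorem 5.** If $L^2T\ge1$, then
$$\frac{\mathrm{Cap}_T(\Omega)}{28(\Delta+1)^2}\le\Lambda_T\le16(\Delta+1)^2\,\mathrm{Cap}_T(\Omega).$$

**Example 2.** Suppose one agent omits one reward $r_o$, and all other agents use exact LVFs. Then $\mathrm{Cap}_T=1/[(I+L^2T\mathcal L)^{-1}]_{oo}$. Take $L=1$ and a $k$-dimensional torus. As the torus grows, this diagonal entry tends to
$$\int_{[-\pi,\pi]^k}\frac{(2\pi)^{-k}\,dx}{1+2T\sum_l(1-\cos x_l)}.$$
The worst-case loss is therefore of order $\sqrt T$ for $k=1$, $T/\log(1+T)$ for $k=2$, and $T$ for $k\ge3$.

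The omitted reward itself is worth at most one. The loss is larger because the other agents keep restoring that reward at the expense of their own, while the omitting agent keeps lowering it.

## VI. Long-Run Loss and Weight Design

By (5), $\Lambda_T$ is nondecreasing in $T$. Let $\Lambda_\infty$ be its limit, and assume $w_i\ne0$ for all $i$. The value $\Lambda_\infty=N$ means that learning can start arbitrarily close to the largest possible value and end arbitrarily close to the smallest.

**Theorem 6.** The following statements hold.

(i). Let $\mathcal K$ be the set of vectors $b$ whose restriction to each $\mathcal Q_i$ equals $\lambda_iw_i$ for some $\lambda_i\ge0$. Then
$$\Lambda_\infty=\min_{b\in\mathcal K}\sum_qp_q|1-b_q|.$$

(ii). Suppose $\mathcal G_{SOR}$ is weakly connected, and $w_{ij}(1)>0$ whenever $i=j$ or $(i,j)$ is an edge. Then $\Lambda_\infty<N$ if and only if there are $a_i>0$ and $b_q\ge0$ with $w_{iq}=a_ib_q$ for all $i$ and $q\in\mathcal Q_i$.

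(iii). Suppose agent $i$ may use only rewards from a set $\mathcal Z_i\supseteq\{j:\tau_{ij}=0\}$. Put $t_j=\min\{\tau_{ij}:\ i\in\mathcal V,\ j\notin\mathcal Z_i\}$, with $\min\varnothing=\infty$. The smallest $\Lambda_\infty$ over all such weights is
$$\sum_j\gamma^{t_j}.$$
It is attained by $w_{ij}(t)=1$ for $\tau_{ij}\le t<t_j$, and $w_{ij}(t)=0$ otherwise.

**Remark 3.** (Rigidity of the LVF) Consider the algorithms of [1] with $T_e\ge N$, under the hypotheses of (ii). The product form fails if a single agent omits a single reward of its LVF, however distant, because the owner of that reward keeps it. It also fails if two agents of one cluster finish consensus with different weights, since proportional rows with equal sums coincide. In both cases $\Lambda_\infty=N$.

**Remark 4.** (Cost of the Repair) The rule in (iii) stops counting a reward once it can be influenced by an agent that cannot see it. For $\kappa$-hop neighborhoods, $t_j\ge\kappa/2$, so the loss stays below $N\gamma^{\kappa/2}$ forever. In Example 1, Theorem 4 gives this rule an error floor of $\Theta(\kappa NL^2\gamma^\kappa)$.

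The extra factor $\kappa$ is necessary among rules covered by (ii). If such a rule uses only $\kappa$-hop rewards and has $\Lambda_\infty<N$, the product form forces all weights at stages $t\ge\tau$ to vanish on $\mathcal Q_i$. The lower-bound construction for Theorem 4(i) then applies to those stages.

## VII. Conclusions

We have determined the worst-case stationarity error and loss of value for gradient ascent on weighted LVFs, for every choice of coupling graphs. The two criteria behave differently. The stationarity error is exponentially small in the consensus length and the truncation index, whereas the long-run loss on a connected network is total unless the weights have a product form. Truncating each reward in time restores that form and is optimal. We have not determined the corresponding worst cases for tabular policies or for weights that adapt during training.

## VIII. Appendix: Proofs of Lemmas and Theorems

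We use two elementary facts. In dimension at least two, the smallest eigenvalue of $\mathrm{sym}(xy^\top)$ is $(x^\top y-\|x\|\|y\|)/2$. Also, for $\lambda>0$,
$$\mathrm{sym}(xy^\top)\succeq-\frac{(x-\lambda y)(x-\lambda y)^\top}{4\lambda},\tag{6}$$
because the difference is $(x+\lambda y)(x+\lambda y)^\top/(4\lambda)$.

***Proof of Lemma 1.*** Couple two runs that differ only in $\theta_i$, using the same initial state and the same independent random seeds. By induction, the state and action of agent $k$ agree at time $t$ whenever $k\notin\mathcal B_i(t)$. Hence $R_q$ does not depend on $\theta_i$ for $q\notin\mathcal Q_i$. The other properties of a profile follow from Assumption 1.

Conversely, fix a profile. Let each state consist of a clock $\min\{t,H\}$ and a vector in $[-\infty,\infty)^d$, initially equal to $-\infty$ in every coordinate. All maxima below are coordinatewise.

- The action of $k$ is the maximum of the state vectors it observes and of the vector equal to $\theta_k$ on block $k$ and $-\infty$ elsewhere.
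- The next state vector of $k$ is the maximum of the actions in $\mathcal I_k^S$.
- At clock value $t$, the reward of $j$ is $R_{(j,t)}$ evaluated at the maximum of the actions in $\mathcal I_j^R$, with $-\infty$ replaced by zero.

By induction, block $i$ of the action of $k$ at time $t$ is $\theta_i$ if $k\in\mathcal B_i(t)$, and $-\infty$ otherwise. The instance therefore has the given profile. From any other initial state, each coordinate passed to a reward function is constant, or is the maximum of a constant and the corresponding coordinate of $\theta$. Every reward thus remains $L$-Lipschitz. ∎

***Proof of Theorem 1.*** *Upper bound.* Given an instance, let $M_i(\sigma)$ have rows $p_q\nabla_{\theta_i}R_q(\theta(\sigma))^\top$ for $q\in\mathcal Q_i$. Then $\nabla_{\theta_i}J=M_i^\top\mathbf 1$ and $F_i=M_i^\top w_i$. Set $X_i=\int_0^TM_iM_i^\top d\sigma$. The chain rule gives
$$v_q=p_q\big[R_q(\theta(T))-R_q(\theta(0))\big],\qquad \sum_i(X_i)_{qq}=p_q^2\int_0^T\|\nabla R_q\|^2d\sigma.$$
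So $(X_i)$ is feasible for (4), and its objective equals the quantity in (3).

*Lower bound.* Let $(X_i)$ be feasible. Write $X_i=TY_iY_i^\top$, where $Y_i$ has at least two columns. Choose $O_i$ with two orthonormal columns whose span contains $Y_i^\top\mathbf 1$ and $Y_i^\top w_i$, and put $M_i=Y_iO_i$. Then
$$TM_iM_i^\top w_i=X_iw_i,\qquad T\|M_i^\top\mathbf 1\|^2=\mathbf 1^\top X_i\mathbf 1,\qquad TM_iM_i^\top\preceq X_i.$$
Define $\ell_q\in\mathbb R^{2N}$ by taking its $i$-th block to be row $q$ of $M_i$ divided by $p_q$, or zero if $q\notin\mathcal Q_i$. Let $F^0$ have blocks $M_i^\top w_i$. The constraints give
$$\|\ell_q\|\le L,\qquad T\ell_q^\top F^0=v_q/p_q\in[-1,1].$$

Fix $\varepsilon\in(0,1/4)$ and put $c=1-4\varepsilon$. Choose a smooth $\phi:\mathbb R\to[0,1]$ with $0\le\phi'\le1$ and $\phi(x)=x$ on $[\varepsilon,1-\varepsilon]$. Define the profile
$$R_q(\theta)=\phi\Big(\frac12-\frac{cv_q}{2p_q}+\sqrt c\,\ell_q^\top\theta\Big).\tag{7}$$
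On the segment $\theta(\sigma)=\sigma\sqrt cF^0$, $0\le\sigma\le T$, the argument of $\phi$ is
$$\frac12+\frac{cv_q}{p_q}\Big(\frac\sigma T-\frac12\Big)\in[2\varepsilon,1-2\varepsilon].$$
There $F=\sqrt cF^0$, so the segment solves (2). The quantity in (3) is $c$ times the objective of (4). Apply Lemma 1 and let $\varepsilon\to0$.

*Duality.* Add to the objective of (4) the nonnegative terms
$$p_q|b_q-\beta|-(b_q-\beta)v_q,\qquad \mu_q\Big(L^2Tp_q^2-\sum_i(X_i)_{qq}\Big).$$
The coefficient of $X_i$ becomes $\alpha\mathbf 1\mathbf 1^\top-\mathrm{sym}(bw_i^\top)-\mathrm{diag}(\mu)$, so (5) is the dual. The primal feasible set is compact, and small positive multiples of the identity are strictly feasible. A strictly feasible semidefinite program with finite value has no duality gap, and its dual optimum is attained [17]. ∎

***Proof of Theorem 2.*** Write $F_i^\delta=\nabla_{\theta_i}U_i^\delta$. Each increment of (1) has conditional second moment at most $\eta^2W^2d/\delta^2$.

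(i). Take an optimal $(b,\mu)$ in (5), and let $\Phi=\sum_qb_qp_qR_q^\delta$. Form the matrices $M_i$ of the preceding upper bound from the smoothed profile. Pairing the $i$-th dual constraint with $M_iM_i^\top$ and summing gives
$$\alpha\|\nabla J^\delta\|^2\le\langle\nabla\Phi,F^\delta\rangle+L^2\sum_qp_q^2\mu_q.\tag{8}$$
The Hessian of $R_q^\delta$ is $\delta^{-1}\mathbb E[\nabla R_q(\theta+\delta u)u^\top]$, whose operator norm is at most $L/\delta$. Also, $\sum_qp_q|b_q|\le P_T+\beta N$. Taylor's formula therefore yields
$$\eta\,\mathbb E\langle\nabla\Phi,F^\delta\rangle(\theta^k)\le\mathbb E[\Phi(\theta^{k+1})-\Phi(\theta^k)]+(P_T+\beta N)\frac{LW^2d\eta^2}{2\delta^3}.$$
Combine this with (8) and sum over $k$. The claim follows because the oscillation of $\Phi-\beta J^\delta$ is at most $\sum_qp_q|b_q-\beta|$.

(ii). Use (7) with an optimal $(X_i)$, start at $\theta^0=0$, and set
$$\varepsilon=\max\{\sqrt\delta,(\eta^2K/\delta^2)^{1/4}\},\qquad r=\frac{\varepsilon}{2L},\qquad \zeta=2\exp\Big(-\frac{\varepsilon^2}{8L^2\delta^2}\Big).$$
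Then $\varepsilon\to0$, and $\zeta$ decays faster than any power of $\delta$.

Suppose $\theta$ is within distance $r$ of the segment. At $\theta+\delta u$, the argument of $\phi$ leaves $[\varepsilon,1-\varepsilon]$ with probability at most $\zeta$. Hence
$$\|\nabla R_q^\delta(\theta)-\sqrt c\,\ell_q\|\le L\zeta,\qquad \|F^\delta(\theta)-\sqrt cF^0\|\le\sqrt NWL\zeta.$$
Write $\theta^k=\eta\sum_{l<k}F^\delta(\theta^l)+Z_k$, where $Z_k$ is a martingale. Doob's inequality gives
$$\Pr\Big(\max_{k\le K}\|Z_k\|>r/2\Big)\le\frac{16L^2W^2d\,\eta^2K}{\varepsilon^2\delta^2}\to0.$$
Eventually $T\sqrt NWL\zeta\le r/2$. Outside the event above, induction then gives $\|\theta^k-\theta(k\eta)\|\le r$ for all $k\le K$. It follows that $|R_q^\delta(\theta^k)-R_q(\theta(k\eta))|\le\varepsilon/2+L\delta$, and so
$$\hat P\ge cP_T-2\alpha TN^2L^2\zeta-\beta N(\varepsilon+2L\delta).$$
Both error terms tend to zero. ∎

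***Proof of Theorem 3.*** First let $\tau^*=0$, so that we may take $H=0$ and $p_q=1$. Every row and column of $(w_{ij})$ has sum $N$ and squared norm $Nh^2$. If $h=1$, the weights are exact and Remark 1 applies. Assume $h>1$.

For the stationarity error, let $z_i=\mathbf 1-h^{-2}w_i$. Then $z_i^\top w_i=0$. Every row and column of $(z_{ij})$ has sum and squared norm equal to $\nu=N(1-h^{-2})$. The matrices $X_i=(L^2T/\nu)z_iz_i^\top$ are feasible and have value $T\Gamma^*$. Moreover,
$$\mathbf 1\mathbf 1^\top-2h^{-2}\mathrm{sym}(\mathbf 1w_i^\top)=z_iz_i^\top-h^{-4}w_iw_i^\top\preceq\nu I.$$
Thus $(b,\mu)=(2h^{-2}\mathbf 1,\nu\mathbf 1)$ is dual feasible, with value at most $2N+T\Gamma^*$.

For the loss, $\mathrm{sym}(\mathbf 1w_i^\top)$ has smallest eigenvalue $-N(h-1)/2$. The dual points $(0,0)$ and $(\mathbf 1,\frac12N(h-1)\mathbf 1)$ give $\Lambda_T\le\Lambda^*$. Now take $z_i=w_i/h-\mathbf 1$ and $X_i=az_iz_i^\top$. Direct computation gives
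$$\sum_i(X_i)_{jj}=2aN(1-h^{-1}),\qquad v_j=-aN^2(h-1)(1-h^{-1}).$$
The largest feasible $a$ has $-v_j=\min\{1,\frac12L^2NT(h-1)\}$, which attains $\Lambda^*$.

For general $\tau^*$, the functions $\sum_tp_tR_{(j,t)}$ form a profile of the zero-delay case with the same flow. This gives the upper bounds. For the lower bounds, place a zero-delay profile at stage $H=\tau^*$ and make the earlier stages constant. Both $\nabla J$ and the speed of the flow are multiplied by $\gamma^{\tau^*}$. The two lower bounds therefore shrink by at most the factor $\gamma^{2\tau^*}$. ∎

***Proof of Theorem 4.*** Suppose vectors $z_i\in\mathbb R^{\mathcal Q_i}$ all have norm $y_t$ on stage $t$. Put $Y=\sum_tp_ty_t$ and $\mu_{(j,t)}=Yy_t/p_t$. The Cauchy–Schwarz inequality gives
$$z_iz_i^\top\preceq\mathrm{diag}(\mu),\qquad \sum_qp_q^2\mu_q=NY^2.\tag{9}$$

(i). Apply (9) to $z_i=\mathbf 1-w_i$, for which $y_t=\sqrt{m_t}$. Since $\mathbf 1\mathbf 1^\top-2\,\mathrm{sym}(\mathbf 1w_i^\top)\preceq z_iz_i^\top$, the choice $b=2\cdot\mathbf 1$ is dual feasible with value $2N+TNE^2$.

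Conversely, let $x_{iq}=Lp_t/\sqrt{m_t}$ on omitted rewards of stage $t$, and $x_{iq}=0$ on kept rewards. Then $X_i=Tx_ix_i^\top$ has $v=0$, is feasible, and has value $TNE^2$.

(ii). Put $b_{(j,t)}=n_t/(m_t+n_t)$ and $y_t=\sqrt{m_tn_t/(m_t+n_t)}$. At stage $t$, the numbers $w_{iq}-b_q$ with $q\in\mathcal Q_i$ have sum zero and sum of squares $y_t^2$. This holds both for fixed $i$ and for fixed $q$.

Apply (6) with $\lambda=1$, and (9) to $(b-w_i)/2$. This gives $\Lambda_T\le N\gamma^\tau+NTE_0^2/4$. Also, $\Lambda_T\le N$.

For the lower bound, define $x_i$ as follows:

- For $t\ge\tau$, let $x_{iq}=Lp_t(w_{iq}-b_q)/y_t$, or zero if $y_t=0$.
- For $t<\tau$, let $x_{i,(i,t)}=-p_tE_0/(2(1-\gamma^\tau))$, with all other entries zero.

Then $x_i^\top w_i=E_0-E_0/2=E_0/2$. For $T'\le T$, the matrices $X_i=T'x_ix_i^\top$ satisfy the diagonal constraints, by the hypothesis on $E_0$. They give $v_q=0$ for $t\ge\tau$, and
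$$v_q=-\frac{p_tT'E_0^2}{4(1-\gamma^\tau)}\qquad\text{for }t<\tau.$$
The largest feasible $T'$ has value $N\min\{1-\gamma^\tau,TE_0^2/4\}$. ∎

***Proof of Theorem 5.*** Here $H=0$, $p_q=1$, and $\mathcal Q_i$ is the closed neighborhood of $i$. We use (5) with $\alpha=0$ and $\beta=1$.

*Upper bound.* Let $g$ attain the capacity. Clipping does not increase the objective, so we may assume $0\le g\le1$. Set $f_j=1-g_j^2$ and $b_j=f_j^2$. Then $b=0$ on $\Omega$, and
$$\sum_j|1-b_j|\le2\|g\|^2,\qquad f^\top\mathcal Lf\le4g^\top\mathcal Lg.$$
Let $\omega_i$ be the oscillation of $f$ on $\mathcal Q_i$, and let $\lambda_i=\max_{j\in\mathcal Q_i}b_j$. The entries of $b-\lambda_iw_i$ vanish on omitted rewards. On kept rewards they are at most $2\sqrt{\lambda_i}\,\omega_i$ in absolute value. By (6),
$$\mathrm{sym}(bw_i^\top)\succeq-(\Delta+1)\omega_i^2I,$$
and this is trivial when $\lambda_i=0$. Hence $\mu_j=(\Delta+1)\sum_{i\in\mathcal Q_j}\omega_i^2$ is feasible. Since $\omega_i^2\le2\sum_{j\in\mathcal Q_i}(f_i-f_j)^2$, we obtain
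$$\sum_j\mu_j\le4(\Delta+1)^2f^\top\mathcal Lf\le16(\Delta+1)^2g^\top\mathcal Lg.$$
This proves the upper bound.

*Lower bound.* Let $(b,\mu)$ be dual feasible, and put $\bar\mu=\sum_j\mu_j$. The diagonal of the $j$-th constraint allows us to define $f_j=\sqrt{b_j+\mu_j}$. For an edge $\{i,j\}$, let $s=\sqrt{\mu_i+\mu_j}$. The principal minor on $\{i,j\}$ of the $i$-th constraint gives the following.

- If $w_{ij}=1$, then $b_i+b_j\le2f_if_j$, so $|f_i-f_j|\le s$.
- If $w_{ij}=0$, then $b_j\le2f_i\sqrt{\mu_j}$, so $f_j^2\le s^2+2sf_i$.

In the second case $f_j\le3s$. Indeed, if $w_{ji}=1$, then $f_i\le f_j+s$, and hence $f_j^2\le3s^2+2sf_j$. If $w_{ji}=0$, then $x=\max\{f_i,f_j\}$ satisfies $x^2\le s^2+2sx$, so $x\le3s$.

In all cases $|f_i-f_j|\le3s$. Summing over edges and over $\Omega$ yields
$$f^\top\mathcal Lf\le9\Delta\bar\mu,\qquad \sum_{j\in\Omega}f_j^2\le9(\Delta+1)\bar\mu.$$
Let $f_\Omega$ equal $f$ on $\Omega$ and zero elsewhere. Put $g=\mathbf 1-f+f_\Omega$, which equals one on $\Omega$. Since $f_\Omega\ge0$, we have $f_\Omega^\top\mathcal Lf_\Omega\le\Delta\|f_\Omega\|^2$. Therefore
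$$g^\top\mathcal Lg\le2f^\top\mathcal Lf+2\Delta\|f_\Omega\|^2\le18(\Delta+1)^2\bar\mu.$$
Off $\Omega$ we have $g_j^2\le|1-f_j^2|$, and on $\Omega$ we have $g_j^2\le|1-f_j^2|+f_j^2$. As $|1-f_j^2|\le|1-b_j|+\mu_j$,
$$\|g\|^2\le\sum_j|1-b_j|+(1+9(\Delta+1))\bar\mu.$$
Since $L^2T\ge1$, the capacity is at most $28(\Delta+1)^2$ times the dual objective. ∎

***Proof of Theorem 6.*** (i). Because $w_i\ne0$, the condition $\mathrm{sym}(bw_i^\top)\succeq0$ holds exactly when $b$ is a nonnegative multiple of $w_i$ on $\mathcal Q_i$. Thus $(b,0)$ is dual feasible exactly when $b\in\mathcal K$, which gives the upper bound.

Every dual optimum has value at most $N$. As $T\to\infty$, the optimal $b$ therefore stay bounded and the optimal $\mu$ tend to zero. Any limit point of the $b$ lies in $\mathcal K$ and has $\sum_qp_q|1-b_q|\le\Lambda_\infty$.

(ii). Take $H\ge1$ and $b\in\mathcal K$. An edge $(i,j)$ has $\tau_{ij}\le1$, so
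$$\lambda_iw_{ij}(1)=b_{(j,1)}=\lambda_jw_{jj}(1).$$
By connectivity, the $\lambda_i$ are all positive or all zero. In the latter case $b=0$, since $(j,t)\in\mathcal Q_j$ for every $t$. Hence $\mathcal K\ne\{0\}$ exactly when the product form holds. If $\mathcal K=\{0\}$, part (i) gives $\Lambda_\infty=N$. Otherwise, a small positive multiple of a nonzero $b\in\mathcal K$ gives a value below $N$.

(iii). If $t_j<\infty$, some agent influences every $(j,t)$ with $t\ge t_j$ and gives it weight zero. Every $b\in\mathcal K$ vanishes on these indices, so $\Lambda_\infty\ge\sum_j\gamma^{t_j}$.

The stated weights are allowed, because $\tau_{ij}<t_j$ implies $j\in\mathcal Z_i$. They are nonzero because $t_i\ge1$. For these weights, the vector with $b_{(j,t)}=1$ for $t<t_j$ and zero otherwise lies in $\mathcal K$ and attains the bound. ∎
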